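\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\overline{\Omega}}

\title{Monotonicity of Graph Laplacians on Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph Laplacian regularizer is mostly understood through its limit as the kernel bandwidth tends to zero, although it is always used at a positive bandwidth. When testing this limit on a domain with boundary, Zhou and Belkin recorded the largest value of the rescaled regularizer over a range of bandwidths. In this paper we ask when the largest value is the limit. For the uniform density on a convex domain of any dimension, we prove that the Gaussian regularizer of every nonconstant function is strictly decreasing in the bandwidth. Hence the graph spectrum increases to the Neumann spectrum as the bandwidth shrinks. With degree normalization of exponent $\alpha$, this monotonicity holds on all convex domains if and only if $\alpha\le0$. On a general manifold with boundary, the unnormalized regularizer is monotone up to a factor tending to one. We also treat neighborhood graphs in the plane, and show that maximizing eigenvalues over the bandwidth is a nearly optimal selection rule for uniform samples from a convex domain.
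\end{abstract}

\section{Introduction}
Algorithms built on a graph Laplacian depend on a kernel bandwidth $t$. A large literature describes the limit $t\to0$, both pointwise \cite{CL,HAL} and spectrally \cite{GTS,BP}. For manifolds with boundary, Zhou and Belkin \cite{ZB} showed that the rescaled operator blows up in a thin boundary layer, while the regularizer still tends to a weighted Dirichlet energy. Later work gave weak expansions \cite{VBA} and spectral rates \cite{PH} in that setting.

These results do not say how the Laplacians at two given bandwidths compare. The question is raised by a detail in \cite[Section 5.2, Table 2]{ZB}. To check the constant in their limit on an interval, the authors vary $t$ over seven orders of magnitude and report the \emph{largest} value of the rescaled regularizer. They do so for four normalizations, $\alpha=-1,0,1/2,1$. Why should the maximum be the limit? More strongly, does the regularizer of every function grow as the bandwidth shrinks?

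On $\R^d$ the answer is yes by the Fourier transform, since $(1-e^{-t|\xi|^2})/t$ decreases in $t$. The spectral theorem gives the same answer on a domain if the weights are the Neumann heat kernel. However, a graph uses the Euclidean Gaussian, and the edges that would leave the domain are absent. The resulting operators do not form a semigroup. The question is therefore one about the boundary.

We show that the answer is yes on every convex domain with uniform density, for all $\alpha\le0$. No smoothness of the function or of the boundary is needed, and $t$ need not be small. For each $\alpha>0$ the answer is no: on cubes, the maximum can exceed the limit by a factor exponential in the dimension. The main step of the proof makes precise a picture suggested in \cite[Section 4.2]{ZB}, in which the absent edges are reflected into the domain.

\subsection{Problem Setting}
Let $\Om\subset\R^N$ be a compact $d$-dimensional manifold with interior $\Omega$ and density $p$. We use the weight and the degree
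\[
G_t(x-y)=(4\pi t)^{-d/2}e^{-|x-y|^2/(4t)},\qquad d_t(x)=\int_\Omega G_t(x-y)p(y)\,dy .
\]
Up to a constant, $G_t$ is the weight of \cite{ZB} at bandwidth $4t$. For real $f\in L^2(\Omega)$ write $F(x,y)=(f(x)-f(y))^2$. With infinitely many samples, the rescaled regularizer is
\begin{equation}\label{eq:E}
E_{\alpha,t}(f)=\frac1{2t}\iint_{\Omega\times\Omega}\frac{G_t(x-y)}{[d_t(x)d_t(y)]^\alpha}F(x,y)p(x)p(y)\,dx\,dy .
\end{equation}
For smooth data it tends to $\int_\Omega|\nabla f|^2p^{2-2\alpha}$ as $t\to0$ \cite{ZB}. We abbreviate $E_t=E_{0,t}$.

By a \emph{convex domain} we mean a bounded open convex set $\Omega\subset\R^d$ with $p\equiv1$. Another constant value of $p$ only multiplies \eqref{eq:E} by a constant. On a convex domain let $0=\mu_1<\mu_2\le\cdots$ be the Neumann eigenvalues, and let
\[
\lambda_k(t)=\inf_{\dim S=k}\ \sup_{f\in S,\ \|f\|_2=1}E_{\alpha,t}(f).
\]
These min-max values are the eigenvalues of the rescaled graph Laplacian as long as they lie below its essential spectrum.

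The comparison of two bandwidths that we know from earlier work comes from cutting each edge into $j$ equal pieces. On a convex domain this gives $E_{j^2t}\le E_t$ for integers $j$, and hence
\begin{equation}\label{eq:old}
E_T(f)\le\big(1+\sqrt{t/T}\,\big)^{d+2}E_t(f),\qquad t\le T .
\end{equation}
Subdivision of this kind underlies the sub-partition lemma of Korevaar and Schoen \cite{KS}, the compactness theory of Bourgain, Brezis and Mironescu \cite{BBM} and Ponce \cite{Po}, and the approximate monotonicity of Esedo\=glu and Otto \cite{EO}. We replace the factor in \eqref{eq:old} by $1$. The closest exact result is that of Klartag and Putterman \cite{KP}, who prove that the spectrum of the weighted Laplacian of a log-concave measure decreases under Gaussian convolution. Their operators are differential operators on all of $\R^d$. Step 2 of our main proof uses the same covariance estimate as their paper. The work specific to our problem is to isolate the boundary and normalization terms and to determine their signs.

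Section \ref{sec:prelim} collects some tools. Section \ref{sec:main} proves the main result, Theorem \ref{thm:main}. Section \ref{sec:ex} shows that none of its hypotheses can simply be dropped. Section \ref{sec:disc} treats manifolds, other kernels, random samples and reproducing kernels.

\section{Technical Preliminaries}\label{sec:prelim}
In this section and the next, $\Omega$ is a convex domain. Its \emph{outward} unit normal $\nu(b)$ exists at almost every $b\in\partial\Omega$ with respect to surface measure $\sigma$, and
\begin{equation}\label{eq:convex}
(y-b)\cdot\nu(b)<0\qquad\text{for all }y\in\Omega .
\end{equation}
The degree $d_t=G_t*1_\Omega$ is smooth on $\R^d$, takes values in $(0,1)$, and satisfies $\partial_td_t=\Delta d_t$. It is log-concave, being a convolution of log-concave functions \cite{Pr}.

\begin{lemma}[Brascamp and Lieb \cite{BL}]\label{lem:BL}
Let $g\ge0$ be log-concave on $\R^d$ and let $z\in\R^d$. A probability density proportional to $g(y)e^{-|y-z|^2/(2t)}$ has covariance matrix at most $tI$.
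\end{lemma}

\begin{lemma}\label{lem:deg}
For all $x,y\in\Om$ we have $2t\,\Delta d_t(x)\le\nabla d_t(x)\cdot(y-x)$. In particular $\partial_td_t\le0$ on $\Om$.
\end{lemma}
\begin{proof}
The divergence theorem gives
\[
\nabla d_t(x)=-\int_{\partial\Omega}G_t(x-b)\,\nu\,d\sigma(b),\qquad
2t\,\Delta d_t(x)=\int_{\partial\Omega}G_t(x-b)\,(x-b)\cdot\nu\,d\sigma(b).
\]
Thus $2t\Delta d_t(x)-\nabla d_t(x)\cdot(y-x)=\int_{\partial\Omega}G_t(x-b)(y-b)\cdot\nu\,d\sigma\le0$ by \eqref{eq:convex}. For the second statement take $y=x$.
\end{proof}

The next bound is classical \cite{BBM}.

\begin{lemma}\label{lem:upper}
If $\alpha\le0$ and $f\in H^1(\Omega)$, then $E_{\alpha,t}(f)\le\int_\Omega|\nabla f|^2$.
\end{lemma}
\begin{proof}
Since $d_t\le1$, we may take $\alpha=0$. Integrating along segments, which stay in $\Omega$, gives $\int_{\Omega\cap(\Omega-h)}F(x,x+h)\,dx\le\int_\Omega(h\cdot\nabla f)^2$. Now integrate against $G_t(h)$, which has covariance $2tI$.
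\end{proof}

For the finite sample analysis we need one regularity result. On a convex domain, a solution of the Neumann problem for the Poisson equation with bounded right-hand side has a bounded gradient \cite{Ma}. Neumann eigenfunctions on a bounded Lipschitz domain are bounded, so on a convex domain they are Lipschitz.

\section{Analysis of Graph Laplacian as the Bandwidth Varies}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$ be a convex domain and let $\alpha\le0$.
\begin{enumerate}
\item[(a)] For every nonconstant $f\in L^2(\Omega)$ and every $t>0$,
\[
\frac{d}{dt}E_{\alpha,t}(f)<0 .
\]
\item[(b)] $\sup_{t>0}E_{\alpha,t}(f)=\lim_{t\to0}E_{\alpha,t}(f)=\int_\Omega|\nabla f|^2$, where the last term is $+\infty$ if $f\notin H^1(\Omega)$.
\item[(c)] Each $\lambda_k(t)$ is nonincreasing on $(0,\infty)$ and tends to $\mu_k$ as $t\to0$.
\end{enumerate}
\end{theorem}

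The new content is (a). The limits in (b) and (c) are of a known type \cite{BBM,Po,DLM}, and we include a short proof.

\begin{proof}
In Step 1 we write the regularizer as an integral of local variances and split its derivative into three terms. Steps 2 to 4 bound these terms. Step 5 identifies the limits.

\medskip\noindent\textbf{Step 1:} Put $s=t/2$, $\beta=-\alpha\ge0$ and $\rho=d_t^{\,\beta}$. For $z\in\R^d$, inside or outside $\Omega$, define
\[
\big(v(z),u(z),w(z)\big)=\int_\Omega G_s(z-y)\rho(y)\,\big(1,f(y),f(y)^2\big)\,dy .
\]
Let $m=u/v$ be the local mean of $f$, and let
\begin{equation}\label{eq:Q}
Q(z)=w(z)-v(z)m(z)^2=\min_{c\in\R}\int_\Omega G_s(z-y)\rho(y)(f(y)-c)^2\,dy .
\end{equation}
The minimum is attained at $c=m(z)$, and it is positive because $f$ is not constant. Set $U=G_s*Q$.

Since $\Omega$ is bounded, each derivative of $v$, $u$, $w$ is bounded by a polynomial in $|z|$ times $v$, $\sqrt{vw}$, $w$ respectively. So $v,u,w,Q$ are Schwartz functions, which justifies the differentiations and integrations by parts below.

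The identity $G_t(x-y)=\int_{\R^d}G_s(x-z)G_s(z-y)\,dz$ gives
\begin{equation}\label{eq:mid}
tE_{\alpha,t}(f)=\int_{\R^d}(vw-u^2)=\int_{\R^d}vQ .
\end{equation}
The left side depends on $t$ through the kernel and through $\rho$. With $\rho$ frozen, each of $v,u,w$ solves $\partial_t=\frac12\Delta$. The kernel therefore contributes to the derivative the amount
\[
\int_{\R^d}\big(|\nabla u|^2-\nabla v\cdot\nabla w\big)=\int_{\R^d}v^2|\nabla m|^2-\int_{\R^d}\nabla v\cdot\nabla Q ,
\]
where we substituted $u=vm$ and $w=Q+vm^2$. Moreover,
\[
-\int_{\R^d}\nabla v\cdot\nabla Q=\int_{\R^d}v\,\Delta Q=\int_\Omega\rho\,\Delta U
=\int_{\partial\Omega}\rho\,\partial_\nu U\,d\sigma-\int_\Omega\nabla\rho\cdot\nabla U .
\]
Adding the contribution of $\rho$, we obtain
\begin{equation}\label{eq:split}
E_{\alpha,t}(f)+t\frac{d}{dt}E_{\alpha,t}(f)=I_1+I_2+I_3,
\end{equation}
where
\begin{align*}
I_1&=\int_{\R^d}v^2|\nabla m|^2,\qquad I_2=\int_{\partial\Omega}\rho\,\partial_\nu U\,d\sigma,\\
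I_3&=\iint_{\Omega\times\Omega}G_t(x-y)\,\partial_t\rho(x)\,\rho(y)F(x,y)\,dx\,dy-\int_\Omega\nabla\rho\cdot\nabla U .
\end{align*}

\medskip\noindent\textbf{Step 2:} We show that $I_1\le E_{\alpha,t}(f)$. Fix $z$, and let $Y$ have density $G_s(z-y)\rho(y)1_\Omega(y)/v(z)$. Differentiating $m=u/v$ gives
\[
\nabla m(z)=t^{-1}\operatorname{Cov}(f(Y),Y).
\]
The function $\rho1_\Omega$ is log-concave because $\beta\ge0$. By Lemma \ref{lem:BL}, $\operatorname{Var}(e\cdot Y)\le t$ for every unit vector $e$. The Cauchy--Schwarz inequality gives
\[
|\nabla m(z)|^2\le t^{-1}\operatorname{Var}f(Y)=\frac{Q(z)}{t\,v(z)} .
\]
Multiply by $v^2$, integrate, and use \eqref{eq:mid}.

\medskip\noindent\textbf{Step 3:} We show that $I_2<0$ by reflecting in supporting hyperplanes, in the spirit of Aleksandrov's reflection method. Fix $b\in\partial\Omega$ with normal $\nu$. For $z$ with $(z-b)\cdot\nu>0$, let $z^*=z-2((z-b)\cdot\nu)\nu$ be its mirror image. By \eqref{eq:convex}, $|z^*-y|<|z-y|$ for every $y\in\Omega$. Using $c=m(z^*)$ as a competitor in \eqref{eq:Q}, we get
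\begin{align*}
Q(z)&\le\int_\Omega G_s(z-y)\rho(y)(f(y)-m(z^*))^2dy\\
&<\int_\Omega G_s(z^*-y)\rho(y)(f(y)-m(z^*))^2dy=Q(z^*).
\end{align*}
Pairing $z$ with $z^*$, we find for every $a>0$ that
\begin{equation}\label{eq:reflect}
\partial_\nu(G_a*Q)(b)=\int_{(z-b)\cdot\nu>0}\frac{(z-b)\cdot\nu}{2a}\,G_a(z-b)\,\big(Q(z)-Q(z^*)\big)\,dz<0 .
\end{equation}
The case $a=s$ gives $I_2<0$.

\medskip\noindent\textbf{Step 4:} We show that $I_3\le0$. Taking $c=f(x)$ in \eqref{eq:Q} and integrating against $G_s(x-z)\,dz$ gives
\[
U(x)\le\int_\Omega G_t(x-y)\rho(y)F(x,y)\,dy .
\]
Since $\partial_t\rho\le0$ on $\Omega$ by Lemma \ref{lem:deg}, it follows that
\begin{equation}\label{eq:I3}
I_3\le\int_\Omega\big(U\,\partial_t\rho-\nabla\rho\cdot\nabla U\big).
\end{equation}

To compute $\nabla U(x)$, consider the positive measure on $\R^d\times\Omega$
\[
\gamma_x(dz,dy)=G_s(x-z)G_s(z-y)\rho(y)(f(y)-m(z))^2\,dz\,dy ,
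\]
whose mass is $U(x)$. Differentiating the Gaussian in $G_s*Q$ gives
\[
t\nabla U(x)=\int(z-x)\,d\gamma_x .
\]
We may instead differentiate $Q$, using \eqref{eq:Q} with $c=m(z)$. The term containing $\nabla m$ vanishes because $m(z)$ is the minimizer, so
\[
t\nabla U(x)=\int(y-z)\,d\gamma_x .
\]
Adding the two formulas eliminates $z$:
\[
2t\,\nabla U(x)=U(x)\,(y_x-x),\qquad y_x=\frac1{U(x)}\int y\,d\gamma_x\in\Om .
\]
The integrand in \eqref{eq:I3} is therefore
\[
\frac{\beta\,d_t(x)^{\beta-1}U(x)}{2t}\Big[2t\,\Delta d_t(x)-\nabla d_t(x)\cdot(y_x-x)\Big],
\]
which is nonpositive by Lemma \ref{lem:deg}. Now \eqref{eq:split} gives $t\frac{d}{dt}E_{\alpha,t}(f)\le I_2<0$. This proves (a), and with it the monotonicity in (c).

\medskip\noindent\textbf{Step 5:} For $t\le1$, Lemma \ref{lem:deg} gives $d_t\ge d_1$ on $\Om$. Hence $\rho$ and $v$ are bounded below on $\Omega$ by a positive constant. Also $v\le1$, and $v\to1$ pointwise in $\Omega$ as $t\to0$. By Step 2, Jensen's inequality and the bound $G_s\le2^{d/2}G_t$,
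\[
\int_\Omega v^2|\nabla m|^2\le E_{\alpha,t}(f),\qquad \int_\Omega(m-f)^2\le Ct\,E_{\alpha,t}(f).
\]
Suppose that $t_j\to0$ and that $\|f_j\|_2$ and $E_{\alpha,t_j}(f_j)$ are bounded. The corresponding local means $m_j$ are bounded in $H^1(\Omega)$. By Rellich's theorem, along a subsequence $m_j$ and $f_j$ converge in $L^2$ to some $g\in H^1(\Omega)$, and $v_j\nabla m_j$ converges weakly to $\nabla g$. Along this subsequence,
\[
\int_\Omega|\nabla g|^2\le\liminf_j E_{\alpha,t_j}(f_j).
\]
With $f_j=f$, this and Lemma \ref{lem:upper} prove (b).

Lemma \ref{lem:upper} also gives $\lambda_k(t)\le\mu_k$. Conversely, take orthonormal bases of subspaces that attain $\lambda_k(t_j)$ within $1/j$. Along a subsequence they converge to an orthonormal family in $H^1(\Omega)$. The last inequality, applied to each linear combination, gives $\mu_k\le\lim_{t\to0}\lambda_k(t)$.
\end{proof}

\section{Examples}\label{sec:ex}
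In each example below $f$ is Lipschitz, and $E_{\alpha,t}(f)\to\int_\Omega|\nabla f|^2p^{2-2\alpha}$ by dominated convergence. We show that $E_{\alpha,1}(f)$ can exceed this limit by an arbitrarily large factor.

\subsection{Positive Normalization Exponents}
\textbf{Example 1.} Let $\alpha>0$. First take $d=1$ and the interval $J=(-a,a)$, with degree $\delta=G_1*1_J$. The normalized weight and its degree are
\[
k(x,y)=\frac{G_1(x-y)}{[\delta(x)\delta(y)]^{\alpha}},\qquad q(x)=\int_Jk(x,y)\,dy .
\]
Put $\tau_j=\int_{|y|>a}G_j(y)\,dy$, so that $\int_\R G_1\cdot(1-\delta)=\tau_2$. Since $\delta^{-\alpha}\ge1+\alpha(1-\delta)\ge1$,
\[
q(0)\ge1-\tau_1+\alpha(\tau_2-\tau_1).
\]
As $a\to\infty$ we have $\tau_2/\tau_1\to\infty$, so we can fix $a$ with $q(0)>1$. Choose $\varphi\in C_c^\infty(J)$ with $\|\varphi\|_2=1$, supported so close to $0$ that
\[
A=\int q\varphi^2>1,\qquad |B|\le1,\quad\text{where } B=\iint k(x,y)\varphi(x)\varphi(y)\,dx\,dy .
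\]
This is possible because $q$ is continuous and $|B|\le C|\operatorname{supp}\varphi|$.

Now let $\Omega=J^d$ and $f(x)=\prod_i\varphi(x_i)$. The weights and degrees factorize, so
\[
\frac{E_{\alpha,1}(f)}{\int_\Omega|\nabla f|^2}=\frac{A^d-B^d}{d\,\|\varphi'\|_2^2},
\]
which grows exponentially in $d$. Together with Theorem \ref{thm:main}, this answers our question: \emph{the supremum over bandwidths equals the limit, for all functions on all convex domains, if and only if $\alpha\le0$.}

\medskip\noindent\textbf{Example 2.} For $\alpha>1/2$, two dimensions suffice. Let $\Omega=(0,1)\times(0,\epsilon)$ and $f(x)=x_1$. Then $d_1\asymp\epsilon$ on $\Omega$, so $E_{\alpha,1}(f)\asymp\epsilon^{2-2\alpha}$, while $\int_\Omega|\nabla f|^2=\epsilon$. The ratio is unbounded as $\epsilon\to0$.

We have not determined the admissible positive $\alpha$ in a fixed dimension. In particular, the cases $\alpha=1/2$ and $\alpha=1$ on an interval are not decided here.

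\subsection{Convexity and Uniformity}
\textbf{Example 3.} Join two unit squares by a corridor of length $1$ and width $\epsilon$. Let $f$ be $0$ on one square, $1$ on the other, and linear along the corridor. Then $\int_\Omega|\nabla f|^2=\epsilon$, while the edges between the squares keep $E_1(f)$ bounded below.

\medskip\noindent\textbf{Example 4.} A log-concave density is not enough. On $(-1,1)$ take $p(x)=e^{\kappa x}$, omitting the normalizing constant, and $f(x)=\varphi(\kappa x)$ with $0\ne\varphi\in C_c^\infty(-1,1)$. For large $\kappa$ we have $\int f'^2p^2\asymp\kappa$. The pairs with $|x|<1/\kappa$ and $y>1/2$ give $E_1(f)\ge c\kappa^{-1}e^{\kappa/2}$.

\section{Discussions and Implications}\label{sec:disc}

\subsection{Manifolds with Boundary}
Small pieces of a manifold with boundary are nearly convex domains. Theorem \ref{thm:main} has no error term that depends on the domain, so it can be applied to all such pieces and averaged. The result is a factor which, unlike that in \eqref{eq:old}, tends to $1$ even when $t$ and $T$ are comparable.

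\begin{theorem}\label{thm:manifold}
Let $\Om\subset\R^N$ be a compact connected smooth submanifold with smooth, possibly empty, boundary. Let $p$ be positive and Lipschitz on $\Om$. There are $C,T_0>0$ such that for all $f\in L^2(\Omega)$ and $0<t\le T\le T_0$,
\[
E_T(f)\le(1+CT^{1/4})\,E_t(f).
\]
\end{theorem}

\begin{proof}
Write $E_t(f;V)$ for \eqref{eq:E} with $\alpha=0$ and both integrals restricted to $V\cap\Omega$. Constants depend only on $\Om$ and $p$.

\medskip\noindent\textbf{Step 1:} Composing the charts of a finite atlas with affine maps, we find $r_0>0$ with the following property. For each $a\in\Om$ there is a parametrization $\psi$, defined on $\{\xi\in H_a:|\xi|<r_0\}$, whose image contains $\Om\cap B(a,r_0/2)$. Here $H_a$ is the tangent space at $a$, or a closed half-space of it containing $0$, and
\[
\psi(0)=a,\qquad\|D\psi(\xi)-I\|\le C|\xi|\le\tfrac12 .
\]

Let $R\le R_0$ with $R_0$ small. Suppose an ambient ball $B(z,R)$ meets $\Om$ at a point $a$. For a suitable constant $C_1$, consider the convex domain
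\[
V=\{\xi\in\operatorname{int}H_a:\ |a+\xi-z|<R+C_1R^2\}.
\]
Since $|\psi(\xi)-a-\xi|\le C|\xi|^2$, we have $\Omega\cap B(z,R)\subset\psi(V)\subset B(z,R')$ with $R'=R+2C_1R^2$.

On $V$, the distortion of squared Euclidean distances, the Jacobian, and $(p\circ\psi)/p(a)$ all lie in $[\theta^{-1},\theta]$, where $\theta=1+CR$. Let $E^V$ denote the regularizer of the convex domain $V$. For any $t\le T$, comparing kernels and applying Theorem \ref{thm:main} gives
\begin{align*}
E_T(f;B(z,R))&\le\theta^{d/2+5}p(a)^2E^V_{\theta T}(f\circ\psi)\\
&\le\theta^{d/2+5}p(a)^2E^V_{t/\theta}(f\circ\psi)\le\theta^{d+10}E_t(f;B(z,R')).
\end{align*}

\medskip\noindent\textbf{Step 2:} Integrate the two ends of this chain over $z\in\R^N$. For $|x-y|<2R$, the set $B(x,R)\cap B(y,R)$ contains a ball of radius $R-|x-y|/2$. Dividing by the volume of $B(0,R)$ and using Bernoulli's inequality, we get
\begin{equation}\label{eq:avg}
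\frac1{2T}\iint G_T(x-y)\Big(1-\frac{N|x-y|}{2R}\Big)_+F(x,y)p(x)p(y)\,dx\,dy\le(1+CR)E_t(f)
\end{equation}
for all $t\le T$ and $R\le R_0$.

The case $T=1$, $R=R_0$ bounds $\iint_{|x-y|\le R_0/N}F$ by $CE_t(f)$. Chaining through a finite cover of the connected set $\Om$ by small balls then gives
\begin{equation}\label{eq:poinc}
\iint_{\Omega\times\Omega}F\le CE_t(f),\qquad t\le1 .
\end{equation}

\medskip\noindent\textbf{Step 3:} Take $R=T^{1/4}$, and use \eqref{eq:avg} with $T'=(1+R)T$ in place of $T$. For $|h|\le R/N$,
\begin{align*}
\frac{G_{T'}(h)/T'}{G_T(h)/T}\Big(1-\frac{N|h|}{2R}\Big)
&\ge(1+R)^{-d/2-1}\exp\Big(\frac{R|h|^2}{8T}-\frac{N|h|}{R}\Big)\\
&\ge(1+R)^{-d/2-1}e^{-2N^2R}.
\end{align*}
So the pairs with $|x-y|\le R/N$ contribute at most $(1+CR)E_t(f)$ to $E_T(f)$. For the other pairs, $G_T/T\le CT^{-d/2-1}e^{-c/\sqrt T}\le CR$. By \eqref{eq:poinc} they contribute at most $CR\,E_t(f)$.
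\end{proof}

The same inequality follows for all min-max values at once, with $C$ independent of the index. We do not claim that the exponent $1/4$ is optimal.

\subsection{Neighborhood Graphs}
The proof of Theorem \ref{thm:main} is specific to Gaussian weights. A different argument covers $\epsilon$-neighborhood graphs in dimensions one and two.

\begin{theorem}\label{thm:eps}
Let $\Omega\subset\R^d$ be a convex domain and $f\in L^2(\Omega)$. If $\eta\ge0$ and $r^{d-2}\eta(r)$ is nonincreasing on $(0,\infty)$, then
\[
\epsilon\mapsto\epsilon^{-d-2}\iint_{\Omega\times\Omega}\eta(|x-y|/\epsilon)F(x,y)\,dx\,dy
\]
is nonincreasing. For $d\le2$ this includes every nonincreasing kernel $\eta$.
\end{theorem}

\begin{proof}
For a chord $(0,l)$ of $\Omega$, parametrized by length, put $\Psi(h)=\int_0^{(l-h)_+}F(x,x+h)\,dx$. In polar coordinates, the expression in the theorem is an integral over chords of
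\[
\epsilon^{-4}\int_0^\infty\zeta(h/\epsilon)\,h\Psi(h)\,dh,\qquad\zeta(r)=r^{d-2}\eta(r).
\]
On almost every chord $f$ is square integrable, so $\Psi$ is continuous. By the layer cake formula for $\zeta$, it suffices to show that $\epsilon^{-4}\int_0^\epsilon h\Psi(h)\,dh$ is nonincreasing. After differentiating and rescaling to $\epsilon=1$, this reads
\begin{equation}\label{eq:1d}
\tfrac14\Psi(1)\le\int_0^1h\Psi(h)\,dh .
\end{equation}
We may assume $l>1$, since otherwise $\Psi(1)=0$.

For an interval $J$ let $V(J)=\min_c\int_J(f-c)^2$. This increases with $J$, and the integral of $F$ over the pairs $x<y$ in $J$ is $|J|V(J)$. Put
\[
S=\int_0^{l-1}V([a,a+1])\,da+\tfrac12V([0,1])+\tfrac12V([l-1,l]).
\]
A pair at distance $h<1$ lies in $[a,a+1]$ for a set of $a\in\R$ of length $1-h$. Hence
\[
\int_0^1(1-h)\Psi(h)\,dh=\int_0^{l-1}V([a,a+1])\,da+\int_0^1r\big(V([0,r])+V([l-r,l])\big)\,dr\le S .
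\]
Next let $m_a$ be the mean of $f$ on $[a,a+1]$. Grouping pairs by their left endpoint gives
\[
\int_0^1\Psi(h)\,dh=\int_0^{l-1}\big(V([a,a+1])+(f(a)-m_a)^2\big)\,da+V([l-1,l]).
\]
Averaging this with the same formula for right endpoints, we get
\[
\int_0^1\Psi(h)\,dh=S+\frac12\int_0^{l-1}\big((f(a)-m_a)^2+(f(a+1)-m_a)^2\big)\,da\ge S+\tfrac14\Psi(1).
\]
Subtracting the two estimates proves \eqref{eq:1d}.
\end{proof}

We do not know whether the conclusion holds for $\eta=1_{[0,1]}$ when $d\ge3$.

\subsection{Choosing the Bandwidth by Maximization}
Spectral convergence theorems such as \cite{GTS,PH} assume a suitable decay of the bandwidth, but do not select it for a given sample. Theorem \ref{thm:main}(c) says that with infinitely many samples a larger eigenvalue is always a more accurate one. This suggests applying the maximum rule of \cite{ZB} to the sample eigenvalues. The proof below uses only Lemma \ref{lem:upper} and the limit in (c).

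Let $\Omega$ be a convex domain of volume $1$, let $X_1,\dots,X_n$ be i.i.d.\ uniform in $\Omega$, and take $\alpha=0$. Let $W_{ij}=G_t(X_i-X_j)$, with degree matrix $D$. Denote by $\lambda_{j,n}(t)$ the $j$th smallest eigenvalue of $H(t)=(D-W)/(nt)$. Fix $K\ge2$ and define
\[
\hat t=\mathop{\rm argmax}_{t>0}\sum_{j=1}^K\lambda_{j,n}(t),\qquad
\operatorname{err}(t)=\sum_{j=1}^K|\lambda_{j,n}(t)-\mu_j| .
\]
For $n\ge K$ a maximizer exists almost surely, since the sum is positive and continuous and vanishes at $0$ and $\infty$. We take the smallest one. The search is over all $t>0$.

\begin{theorem}\label{thm:select}
As $n\to\infty$,
\[
\operatorname{err}(\hat t)\le\inf_{t>0}\operatorname{err}(t)+O_P\big(n^{-1/2}(\log n)^d\big),
\]
and $\operatorname{err}(\hat t)\to0$ in probability.

Suppose also that $k<K$ and $\mu_k<\mu_{k+1}$. Let $\hat\Pi$ be the orthogonal projection onto the first $k$ eigenvectors of $H(\hat t)$, and $\Pi$ that onto the span of the first $k$ Neumann eigenfunctions evaluated at the samples. Then $\|\hat\Pi-\Pi\|_F\to0$ in probability.
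\end{theorem}

\begin{proof}
Put $r_n=n^{-1/d}/\log n$ and $t_n=r_n^2/(\log n)^2$. Steps 1 and 2 show that, for some $0\le\delta_n=O_P(n^{-1/2}(\log n)^d)$,
\begin{equation}\label{eq:oneside}
\lambda_{j,n}(t)\le\mu_j+\delta_n\qquad\text{for all }t>0\text{ and }j\le K .
\end{equation}

\medskip\noindent\textbf{Step 1:} Consider $t\le t_n$. With probability $1-O((\log n)^{-d})$, each of $X_1,\dots,X_K$ is at distance at least $r_n$ from every other sample. Vectors supported on these $K$ points then have Rayleigh quotient at most $2t^{-1}(4\pi t)^{-d/2}e^{-r_n^2/(4t)}$. For large $n$ this expression increases on $(0,t_n]$ and is at most $1/n$ at $t_n$. So $\lambda_{K,n}(t)\le1/n$ for all $t\le t_n$.

\medskip\noindent\textbf{Step 2:} Consider $t\ge t_n$. Let $\phi_1,\dots,\phi_K$ be the first orthonormal Neumann eigenfunctions, which are Lipschitz. Their Gram matrix for the empirical measure is $\Gamma=I+O_P(n^{-1/2})$. The matrix of the quadratic form of $H(t)$ on them is
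\[
A_{ab}(t)=\frac1{n^2}\sum_{i\ne j}h_t(X_i,X_j),\quad
h_t(x,y)=\frac{G_t(x-y)}{2t}(\phi_a(x)-\phi_a(y))(\phi_b(x)-\phi_b(y)).
\]
By Lemma \ref{lem:upper}, $\mathbb EA(t)\le\operatorname{diag}(\mu_1,\dots,\mu_K)$ as quadratic forms.

Let $Z(t)=A_{ab}(t)-\mathbb EA_{ab}(t)$. The Lipschitz bound gives $|h_t|+|t\partial_th_t|\le CG_{2t}(x-y)$. The variance formula for U-statistics then yields
\[
\mathbb E\big[Z(t)^2+(tZ'(t))^2\big]\le C\big(n^{-1}\min(1,t^{-d})+n^{-2}t^{-d/2}\big).
\]
Since $Z(t)\to0$ as $t\to\infty$,
\[
\mathbb E\sup_{t\ge t_n}Z(t)^2\le\int_{t_n}^\infty\mathbb E\big[Z^2+(tZ')^2\big]\frac{dt}t\le\frac{C(\log n)^{2d}}n .
\]
Thus $A(t)\le\operatorname{diag}(\mu_1,\dots,\mu_K)+O_P(n^{-1/2}(\log n)^d)I$, uniformly in $t\ge t_n$. The min-max principle, the estimate on $\Gamma$ and Step 1 give \eqref{eq:oneside}.

\medskip\noindent\textbf{Step 3:} If $x\le\delta_n$, then $|x|\le2\delta_n-x$. By \eqref{eq:oneside} and the definition of $\hat t$, for every $t$,
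\[
\operatorname{err}(\hat t)\le2K\delta_n+\sum_{j\le K}\big(\mu_j-\lambda_{j,n}(\hat t)\big)\le2K\delta_n+\operatorname{err}(t).
\]

For fixed $t$ we have $\lambda_{j,n}(t)\to\lambda_j(t)$ almost surely. To see this, partition $\Omega$ into finitely many cells of positive volume, and replace $G_t(x-y)$ by a symmetric kernel that is constant on products of cells, with uniform error $\epsilon$. The discrete and continuous operators each change by at most $2\epsilon/t$ in norm. On functions that are constant on cells, both now act by a finite matrix depending continuously on the cell masses. On functions with mean zero in each cell, both multiply by the rescaled degree of the cell, with multiplicity that is infinite or tends to infinity. The law of large numbers gives convergence of the min-max values, and we let $\epsilon\to0$.

Since $\lambda_j(t)\to\mu_j$ as $t\to0$, it follows that $\operatorname{err}(\hat t)\to0$ in probability.

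\medskip\noindent\textbf{Step 4:} As $\mu_K>0$, Steps 1 and 3 show that $\hat t\ge t_n$ with probability tending to one. By Step 2, $\operatorname{tr}(\Pi H(\hat t))\le\sum_{j\le k}\mu_j+o_P(1)$. Let $e_j$ be orthonormal eigenvectors of $H(\hat t)$. The numbers $|\Pi e_j|^2$ lie in $[0,1]$ and sum to $k$, so
\[
\operatorname{tr}(\Pi H(\hat t))-\sum_{j\le k}\lambda_{j,n}(\hat t)
\ge\big(\lambda_{k+1,n}(\hat t)-\lambda_{k,n}(\hat t)\big)\sum_{j\le k}\big(1-|\Pi e_j|^2\big).
\]
The left side is $o_P(1)$, the gap tends to $\mu_{k+1}-\mu_k>0$, and the last sum equals $\frac12\|\hat\Pi-\Pi\|_F^2$.
\end{proof}

\subsection{Reproducing Kernels and Random Walks}
On a convex domain let
\[
L_tf(x)=\int_\Omega G_t(x-y)(f(x)-f(y))\,dy,
\]
so that $\langle f,L_tf\rangle=tE_t(f)$. The weight is bounded below, so $L_t$ is invertible on functions of mean zero. Inversion reverses the order of positive operators. By Theorem \ref{thm:main}, the pseudoinverse of $L_t/t$ therefore decreases as $t$ decreases, and it always dominates the Neumann Green's operator. Thus the two reproducing kernels compared numerically in \cite[Section 5.3]{ZB} are ordered as operators in the limit of infinitely many samples.

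The operator $P_t=I-L_t$ is the Metropolis chain that proposes a Gaussian step and rejects it if it leaves $\Omega$; see \cite{DLM} for small step asymptotics of such chains. On $\R^d$, two steps at bandwidth $t$ equal one step at bandwidth $2t$. The reflection inequality shows that a convex boundary always favors the two small steps.

\begin{proposition}
On a convex domain, $P_t^2\le P_{2t}$ as quadratic forms, for every $t>0$.
\end{proposition}

\begin{proof}
Use the notation of the proof of Theorem \ref{thm:main} with $\alpha=0$ and bandwidth $2t$, so that $s=t$ and $v=d_t$. By \eqref{eq:reflect},
\[
\frac d{da}\int_\Omega G_a*Q=\int_{\partial\Omega}\partial_\nu(G_a*Q)\,d\sigma\le0 .
\]
With \eqref{eq:mid}, this gives $\langle f,L_{2t}f\rangle=\int_\Omega G_t*Q\le\int_\Omega Q$. For $z\in\Omega$, expanding the variance around $f(z)$ gives
\[
Q(z)=\int_\Omega G_t(z-y)F(z,y)\,dy-\frac{(L_tf(z))^2}{d_t(z)} .
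\]
Integrating and using $d_t\le1$, we obtain $L_{2t}\le2L_t-L_t^2$, which is the claim.
\end{proof}

\end{document}
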